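\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\tilde D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Sharp Lifetime Threshold for Spectral Consistency\\ of Intensity Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

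\begin{abstract}
Dalla Riva and Dalla Riva proved that the scaled singular values of a perennial Intensity Dot Product Graph converge to those of its desire operator. We extend this theorem to finite lifetimes, where the graph may be sparse, and find exactly where it stops being true. For total intensity $\Lambda$, mean lifetime $\eta$ and observation window $W$, the adjacency singular values are uniformly consistent for those of the desire operator tensored with an \emph{overlap operator} if and only if $\eta/W\gg(\log\Lambda)/\Lambda$. The error bound is non-asymptotic and does not depend on the latent dimension or on spectral gaps. We also determine the limits of the leading singular values at the threshold and beyond it, down to bounded mean degree. At the threshold they are set by a competition between temporary crowds and single long-lived hubs, and either can win. Finally, we compute the limiting spectrum in closed form and show that the desire spectrum can still be estimated at rate $\Lambda^{-1/2}$ when the mean degree is bounded.
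\end{abstract}

\section{Introduction}

When the nodes of a network come and go, does its spectrum still describe the population? In an Intensity Dot Product Graph (IDPG)~\cite{idpg}, individuals are drawn from a Poisson process on a latent space, and two individuals whose lives overlap connect with a probability given by a dot product. The spectral consistency theorem of Dalla Riva and Dalla Riva~\cite[Thm.~5.5]{idpg} answers the question for the \emph{perennial} rule, under which all $N$ individuals coexist: for each $k$, $\sigma_k(A)/N\to\sigma_k(\D)$ in probability, where $\D$ is the desire operator. Perennial graphs are dense. The model becomes sparse when the mean lifetime $\eta$ is short compared with the observation window $W$~\cite[Sec.~4.4]{idpg}, and the theorem does not cover finite lifetimes.

Three lines of earlier work are close to this problem. For a fixed kernel, convergence of the sampled spectrum goes back to Koltchinskii and Gin\'e~\cite{kg}. Rates and fluctuations are known in many cases~\cite{araya,tang,ch,aalipur}, including finite-rank kernels multiplied by a vanishing constant~\cite{ls}. For geometric graphs, limiting spectra can be computed by Fourier analysis~\cite{bordenave,abd}, and linear eigenvalue statistics satisfy central limit theorems at bounded degree~\cite{hno,hnos}. For Erd\H{o}s--R\'enyi graphs, the extreme eigenvalues created by vertices of high degree are well understood~\cite{ks,adk,ty}. These results do not locate the singular values of an IDPG with short lifetimes. Its kernel is discontinuous, has infinite rank, and has a support that shrinks as the population grows, so that its spectral gaps close. The underlying interval graphs were studied in~\cite{pippenger,dhj}, with an emphasis on cliques, components and graph limits.

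In this paper we treat all lifetimes at once. Write
\begin{equation}\label{eq:parameters}
u=\frac W\eta,\qquad \lambda=\frac{\Lambda}{\max(1,u)},\qquad \beta=\frac{\log\Lambda}{\lambda}.
\end{equation}
The mean degree is of order $\lambda$, and $u=0$ is the perennial rule. Our results are the following.

\begin{enumerate}
\item \textbf{Spectral consistency, with a sharp threshold.}
There is an operator $O_u$, depending only on $u$, such that for $\beta\le1$, with probability at least $1-C\Lambda^{-2}$,
\[
\sup_{k\ge1}\big|\sigma_k(A)-\Lambda\sigma_k(\D\otimes O_u)\big|\le C\lambda\sqrt{\beta\log(e/\beta)},
\]
where $C$ is an absolute constant. The left side is $o_p(\lambda)$ if and only if $\beta\to0$ (Theorem~\ref{thm:main}). The case $u=0$ contains the theorem of~\cite{idpg}.

\item \textbf{Exact limits where consistency fails.}
If $\beta\to b\in(0,\infty)$, then $\sigma_k(A)/\lambda\to\max\{\Psi(b),\Phi(b)\}$. Here $\Psi$ is the value of an entropy-constrained variational problem and $\Phi$ is determined by an explicit $2\times2$ matrix. If $\beta\to\infty$ and $\lambda$ stays bounded away from zero, then $\sigma_k(A)\sim\kappa\log\Lambda/\log\beta$, where $\kappa$ depends only on the support of the intensity (Theorem~\ref{thm:beyond}).

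\item \textbf{Recovery of the desire spectrum on both sides of the threshold.}
When $u,\lambda\to\infty$, the singular values of $A/\lambda$ fill explicit bands with edges $(\sqrt2\pm1)\sigma_j(\D)$. Cycle counts estimate distinct positive $\sigma_j(\D)$ at rate $\Lambda^{-1/2}$, even for bounded $\lambda$ (Section~\ref{sec:inference}).
\end{enumerate}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:overlap} introduces the overlap operator. Section~\ref{sec:consistency} proves consistency, and Section~\ref{sec:beyond} describes its failure. Sections~\ref{sec:inference} and~\ref{sec:discussion} concern inference and open questions. The Appendix states the tools we cite and contains three longer proofs.

\section{Intensity Dot Product Graphs with lifetimes}\label{sec:model}

\subsection{The latent space}

Let $B^d_+$ be the non-negative part of the closed unit ball of $\R^d$. A position is a point $s=(g_s,r_s)$ of $\Omega=B^d_+\times B^d_+$, and the affinity kernel is $K(s,s')=g_s\cdot r_{s'}$. The intensity is $\rho=\Lambda\mu$, where $\mu$ is a probability measure with support $\mathcal S\subset\Omega$. We need neither a density nor a product form. Individuals sharing a position count as distinct nodes.

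We regard the \emph{desire operator} $\D$ as the integral operator with kernel $K$ on $L^2(\mu)$. It has rank at most $d$. As in~\cite{idpg}, its non-zero squared singular values are the non-zero eigenvalues of $\Sigma_G\Sigma_R$, where $\Sigma_G=\int g_sg_s^\top d\mu$ and $\Sigma_R=\int r_sr_s^\top d\mu$.

\subsection{The generating model}

We measure time in units of $\eta$. The intermediate rule $\mathbf R_\eta$ of~\cite{idpg} then reads as follows.

\begin{definition}[IDPG with lifetimes]
Sample $N\sim\mathrm{Poisson}(\Lambda)$ individuals $x_i=(s_i,t_i,\tau_i)$, with independent positions $s_i\sim\mu$, birth times $t_i\sim\mathrm{Uniform}[0,u]$ and lifetimes $\tau_i\sim\mathrm{Exp}(1)$. An individual $x=(s,t,\tau)$ lives during $I_x=[t,t+\tau]$, and we write $I_i=I_{x_i}$. Put
\[
w(x,y)=K(s_x,s_y)\one\{I_x\cap I_y\ne\emptyset\},\qquad P_{ij}=w(x_i,x_j)\one\{i\ne j\}.
\]
Given the individuals, the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ of the adjacency matrix are independent.
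\end{definition}

For $u=0$ all lives contain the time $0$, which gives the perennial rule. Allowing self-loops would move each singular value by at most one. For every $u$, a closed interval of length one contains on average at most $\lambda$ births and at most $\lambda$ deaths. For $u\ge1$ the individuals form a Poisson process of intensity $\lambda\pi$ restricted to $0\le t\le u$, where
\[
\pi=\mu(ds)\otimes dt\otimes e^{-\tau}d\tau\qquad\text{on }\mathcal S\times\R\times\R_+ .
\]

\textbf{Conventions.} Singular values are listed in decreasing order and padded with zeros. We write $\|\cdot\|$ for the operator norm, and $\|w\|_\nu$ for the norm of the integral operator with kernel $w$ on $L^2(\nu)$. The \emph{dilation} of $B$ is $\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$. Its positive eigenvalues are the positive singular values of $B$. In asymptotic statements $\mu$ is fixed with $\D\ne0$, $\Lambda\to\infty$, and $u$ may depend on $\Lambda$. The abbreviation ``whp'' means with probability tending to one. Constants $c,C$ are absolute in Sections~\ref{sec:overlap} and~\ref{sec:consistency}. Later they may depend on fixed parameters.

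\section{The overlap operator}\label{sec:overlap}

The kernel $w$ is the product of a factor that depends on positions and a factor that depends on lives. The first gives the desire operator. We now study the second.

\begin{definition}[Overlap operator]
The \emph{overlap operator} $O_u$ is the integral operator with kernel $\one\{[t,t+\tau]\cap[t',t'+\tau']\neq\emptyset\}$ on $L^2(\mathrm{Uniform}[0,u]\otimes\mathrm{Exp}(1))$.
\end{definition}

Thus $T=\Lambda\,\D\otimes O_u$ is the integral operator with kernel $w$ with respect to the intensity measure of the individuals. The only non-zero singular value of $O_0$ is $1$.

\begin{proposition}[Spectrum of the overlap operator]\label{prop:overlap}
Let $\theta_\pm(\xi)=1/(\pm\sqrt{2+\xi^2}-1)$. For $u>0$,
\begin{equation}\label{eq:Onorm}
(1+\sqrt2)(1-Cu^{-2})\le u\|O_u\|\le1+\sqrt2 .
\end{equation}
For each integer $m\ge1$, as $u\to\infty$,
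\begin{equation}\label{eq:Otrace}
u^{2m-1}\tr O_u^{2m}\to\frac1{2\pi}\int_\R\big(\theta_+(\xi)^{2m}+\theta_-(\xi)^{2m}\big)\,d\xi .
\end{equation}
\end{proposition}

\begin{proof}
Let $O$ be the operator with the same kernel on $L^2(\R\times\R_+,dt\otimes e^{-\tau}d\tau)$. Then $uO_u$ is its compression to $0\le t\le u$. If we replace each birth time by the midpoint of the life, the kernel becomes $\one\{|t-t'|\le(\tau+\tau')/2\}$. The Fourier transform in $t$ decomposes $O$ into operators $\hat O(\xi)$ on $L^2(e^{-\tau}d\tau)$ with kernels
\[
\frac2\xi\sin\frac{\xi(\tau+\tau')}2=\frac2\xi\big(f_1(\tau)f_2(\tau')+f_2(\tau)f_1(\tau')\big),\qquad f_1=\sin\frac{\xi\tau}2,\quad f_2=\cos\frac{\xi\tau}2 .
\]
The non-zero eigenvalues are $(2/\xi)(\langle f_1,f_2\rangle\pm\|f_1\|\|f_2\|)$. Since $\E e^{i\xi\tau}=(1+i\xi)/(1+\xi^2)$, they are $(1\pm\sqrt{2+\xi^2})/(1+\xi^2)=\theta_\pm(\xi)$. Hence $\|O\|=\theta_+(0)=1+\sqrt2$.

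The operator $\hat O(0)$ has kernel $\tau+\tau'$, and its top unit eigenfunction $f_0$ is a positive multiple of $\tau+\sqrt2$. Let $\chi(t)=\sqrt{2/u}\,\sin(\pi t/u)\one_{[0,u]}(t)$. Then
\[
\langle\chi,\chi(\cdot+y)\rangle=1-\tfrac12\|\chi-\chi(\cdot+y)\|^2\ge1-\pi^2y^2/(2u^2).
\]
Test $O$ on $\chi(t)f_0(\tau)$, in the original coordinates. Integrating the last bound over $-\tau'\le y\le\tau$ gives the lower bound in~\eqref{eq:Onorm}.

Finally, $u^{2m}\tr O_u^{2m}$ is the integral of a cyclic product of $2m$ overlap indicators with births in $[0,u]$. After division by $u$ it tends, by dominated convergence, to the same integral with the first birth fixed at $0$ and the others free. This is the squared $L^2$ norm of the convolution kernel of $O^m$, so Plancherel's theorem gives~\eqref{eq:Otrace}.
\end{proof}

Consequently, when $u\to\infty$,
\begin{equation}\label{eq:z0}
\sigma_1(T)/\lambda\to z_0:=(1+\sqrt2)\,\sigma_1(\D).
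\end{equation}
We will also need the numbers $c_m=\langle1,\hat O(0)^m1\rangle=\E\prod_{a=1}^m(\tau_{a-1}+\tau_a)$. From $\hat O(0)1=\tau+1$ and $\hat O(0)^21=2\tau+3$ we get $c_0=1$, $c_1=2$ and $c_{m+2}=2c_{m+1}+c_m$. These are the Pell numbers, and
\begin{equation}\label{eq:pell}
\sum_{m\ge0}c_my^m=(1-2y-y^2)^{-1}\qquad\text{for }|y|<\sqrt2-1 .
\end{equation}

\section{Spectral consistency}\label{sec:consistency}

Three things separate $A$ from $T$: the sampling of individuals, a few exceptionally long lives, and the Bernoulli noise in the edges.

\subsection{Sampling a kernel}

We need a sampling error governed by the size of a row of the kernel, and only logarithmically by the size of the population.

\begin{proposition}[Sampling inequality]\label{prop:sampling}
Let $\nu$ be a measure of mass at most $\Lambda$ on a standard Borel space, with $\Lambda\ge3$. Let $w$ be any measurable kernel with $|w|\le1$. Suppose that $\Delta\ge\log\Lambda$ and that, for every $x$,
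\[
\int w(x,y)^2\,\nu(dy)\le\Delta,\qquad\int w(y,x)^2\,\nu(dy)\le\Delta .
\]
Let $T$ be the operator with kernel $w$ on $L^2(\nu)$, let $(x_i)$ be a Poisson process of intensity $\nu$, and let $P_{ij}=w(x_i,x_j)\one\{i\ne j\}$. With probability at least $1-C\Lambda^{-2}$,
\[
\sup_k|\sigma_k(P)-\sigma_k(T)|\le C\sqrt{\Delta\log\Lambda}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:sampling}. It compares the numbers of singular values above each level, which is why no gap is required.

\subsection{Long lives and Bernoulli noise}

For an integer $L\ge1$, let $A^L$, $P^L$ and $T^L$ be obtained by setting to zero the rows and columns with lifetime greater than $L$. Let $n_L$ be the largest total number of births and deaths in a closed interval of length $L$, so that $n_L\le Ln_1$. Put
\[
S_L=\sup_t\sum_i\tau_i\one\{\tau_i>L,\ t\in I_i\}.
\]

\begin{lemma}[Truncation]\label{lem:trunc}
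We have
\[
\max\{\|A-A^L\|,\|P-P^L\|\}\le4\sqrt{S_Ln_L/L},\qquad\|T-T^L\|\le C\lambda e^{-L/6}.
\]
If $\Lambda\ge3$ and $u\le\Lambda^2$, then with probability at least $1-C\Lambda^{-2}$ we have $N\le2\Lambda$, $\max_i\tau_i\le5\log\Lambda$, and
\[
n_1\le C(\lambda+\log\Lambda),\qquad S_L\le C(\lambda e^{-L/3}+\log\Lambda),\qquad\|A^L-P^L\|\le C\sqrt{n_L+\log\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $B_{ij}$ be the number of endpoints of $I_j$ lying in $I_i$ if $\tau_i>L$, and zero otherwise. When two intervals meet, an endpoint of the shorter lies in the longer. So $A-A^L$ and $P-P^L$ lie entrywise between $0$ and $B+B^\top$. Row $i$ of $B$ sums to at most $2\tau_in_L/L$, and $\sum_iB_{ij}\tau_i\le2S_L$. Therefore the row sums of $B^\top B$ are at most $4S_Ln_L/L$, which proves the first bound. The same argument applies to $T$, with integrals in place of sums, $2\lambda L$ in place of $n_L$, and $\lambda\int_L^\infty\tau(\tau+1)e^{-\tau}d\tau$ in place of $S_L$.

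The bound on $N$ is a Poisson tail bound, and the bound on the lifetimes is a union bound. All births and deaths then lie in $O(\Lambda^2)$ fixed unit intervals, and Chernoff's bound controls $n_1$. For one such interval, let $Z$ be the sum of the lifetimes exceeding $L$ among the lives that meet it. The exponential formula~(A1) gives
\[
\log\E e^{Z/2}\le\lambda\int_L^\infty(\tau+2)e^{-\tau/2}d\tau\le C\lambda e^{-L/3}.
\]
Markov's inequality and a union bound control $S_L$. Finally, each row and column of $P^L$ has at most $2n_L$ non-zero entries, so the last bound follows from~(A3).
\end{proof}

\subsection{The consistency theorem}

\begin{theorem}[Spectral consistency for all lifetimes]\label{thm:main}
Let
\[
\mathcal E=\frac1\lambda\sup_{k\ge1}\big|\sigma_k(A)-\Lambda\sigma_k(\D\otimes O_u)\big| .
\]
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all $d$, $\mu$, $\Lambda\ge3$ and $u\ge0$ with $\beta\le1$,
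\[
\Prob\Big(\mathcal E\le C\sqrt{\beta\log(e/\beta)}\Big)\ge1-C\Lambda^{-2}.
\]
\item[(b)] Fix $\mu$ with $\D\ne0$ and let $\Lambda\to\infty$, with $u=u(\Lambda)$ arbitrary. Then $\mathcal E\to0$ in probability if and only if $\beta\to0$, that is, if and only if $W/\eta=o(\Lambda/\log\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $L=\lceil3\log(e/\beta)\rceil$, so that $\lambda e^{-L/3}\le\log\Lambda\le\lambda$. Lemma~\ref{lem:trunc} gives, with the required probability,
\[
\|A-A^L\|+\|T-T^L\|\le C\lambda\sqrt\beta,\qquad\|A^L-P^L\|\le C\sqrt{\lambda L}\le C\lambda\sqrt{\beta L}.
\]
The kernel of $T^L$ satisfies Proposition~\ref{prop:sampling} with $\Delta=2\lambda L$. Hence $\sup_k|\sigma_k(P^L)-\sigma_k(T^L)|\le C\lambda\sqrt{\beta L}$, and Weyl's inequality finishes the proof.

(b) Sufficiency follows from (a). For necessity we use Theorem~\ref{thm:beyond} below, whose proof does not depend on (b). If $\beta\not\to0$, pass to a subsequence on which $\beta\to b\in(0,\infty]$ and $\lambda$ has a limit in $[0,\infty]$. Then $u\to\infty$, so by~\eqref{eq:z0} consistency would force $\sigma_1(A)/\lambda\to z_0$. If $b<\infty$, Theorem~\ref{thm:beyond}(a) gives a strictly larger limit. If $b=\infty$ and $\lambda\not\to0$, Theorem~\ref{thm:beyond}(b) gives $\sigma_1(A)/\lambda\sim\kappa\beta/\log\beta\to\infty$. If $\lambda\to0$, convergence to $z_0$ is impossible because $\sigma_1(A)\in\{0\}\cup[1,\infty)$.
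\end{proof}

\textbf{Recovery of the perennial theorem.} Take $u=0$ and an integer $\Lambda$, and condition on $N=\Lambda$, an event of probability at least $c\Lambda^{-1/2}$. Part (a) gives $\sup_k|\sigma_k(A)/N-\sigma_k(\D)|\le CN^{-1/2}\log N$ with probability at least $1-CN^{-3/2}$. This implies \cite[Thm.~5.5]{idpg}, with almost sure convergence.

\textbf{Scope.} The scalings $u\propto\Lambda^a$ of \cite[Sec.~4.4]{idpg} produce graphs with order $\Lambda^{2-a}$ edges. Consistency holds for every $0\le a<1$ and fails at $a=1$. The proof of (a) uses only that $0\le K\le1$, so (a) holds for every measurable affinity kernel.

\section{Beyond the threshold: crowds and hubs}\label{sec:beyond}

When $\beta\to b$, the window has length $e^{(b+o(1))\lambda}$. A local event of probability $e^{-b'\lambda}$ with $b'<b$ therefore occurs somewhere. Two kinds of such events change the leading singular values at order $\lambda$.

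\subsection{Two competing values}

A \emph{crowd} is a stretch of time in which the individuals look like a sample from $f\pi$ rather than from $\pi$.

\begin{definition}[Crowd value]
Let $\varphi(y)=y\log y-y+1$, and for measurable $f\ge0$ let $\Ent(f)=\int\varphi(f)\,d\pi$. Put
\[
\Psi(b)=\sup\{\|w\|_{f\pi}:\ \Ent(f)\le b\}.
\]
\end{definition}

A \emph{hub} is an individual with a very long life. A lifetime of order $\lambda$ gives order $\lambda^2$ neighbours, and so a singular value of order $\lambda$. Let $\mathcal D$ be the dilation of $\D$. For $s\in\mathcal S$ define a map $F_s:\R^2\to L^2(\mu)^2$ and a non-negative diagonal matrix $\Upsilon_s$ by
\[
F_s=\begin{pmatrix}0&K(\cdot,s)\\K(s,\cdot)&0\end{pmatrix},\qquad
\Upsilon_s=\diag\Big(\int K(s,\cdot)\,d\mu,\ \int K(\cdot,s)\,d\mu\Big)-F_s^*F_s .
\]

\begin{definition}[Hub value]
For $z>z_0$ consider the $2\times2$ matrix
\[
\Gamma_z(s)=F_s^*(z^2-2z\mathcal D-\mathcal D^2)^{-1}F_s+z^{-2}\Upsilon_s ,
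\]
and let $\gamma(z)=\max_{s\in\mathcal S}\|\Gamma_z(s)\|$. Put $\Phi(b)=\inf\{z>z_0:\ b\gamma(z)<1\}$.
\end{definition}

By~\eqref{eq:pell},
\begin{equation}\label{eq:Gamma}
z^2\Gamma_z(s)=\Upsilon_s+\sum_{m\ge0}c_mz^{-m}F_s^*\mathcal D^mF_s .
\end{equation}
The series accounts for walks that leave the hub and return to it, and $\Upsilon_s$ is the Bernoulli variance of the hub's own edges. All terms have non-negative entries, so $z^2\gamma(z)$ is non-increasing. Hence $b\gamma(z)<1$ for $z>\Phi(b)$, and $b\gamma(z)>1$ for $z_0<z<\Phi(b)$.

\begin{proposition}[Comparison of the two values]\label{prop:compare}
There is an absolute constant $c>0$ such that for all $b>0$,
\[
\Psi(b)\ge z_0(1+cb^{2/3}),\qquad\Phi(b)\le z_0+\min\{b/z_0,\sqrt b\}.
\]
\end{proposition}

\begin{proof}
Take $f=1+\eps\one\{0\le t\le R\}$, with $\eps=(b/C_1)^{2/3}$, $R=C_1\max(1,b^{-1/3})$ and $C_1$ a large constant. Then $\Ent(f)\le R\min(\eps^2,\eps^{3/2})\le b$. By~\eqref{eq:Onorm}, $\|w\|_{f\pi}\ge z_0(1+\eps)(1-CR^{-2})$. For $C_1$ large we have $CR^{-2}\le\min(1/2,\eps/4)$, so $\|w\|_{f\pi}\ge z_0(1+\eps/4)$.

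For $|\theta|\le\sigma_1(\D)$ we have $z^2-2z\theta-\theta^2\ge z(z-z_0)$. Since $F_s^*F_s+\Upsilon_s\preceq I$, it follows that $\gamma(z)\le1/(z(z-z_0))$. This gives the second bound.
\end{proof}

\subsection{The two mechanisms in isolation}

We first reduce norms to bounded stretches of time. For integers $a$ and $\ell\ge 1$, we call the set of individuals born in $[a,a+\ell)$ an \emph{$\ell$-block}.

\begin{lemma}[Localization]\label{lem:local}
Let $Q$ be a matrix with non-negative entries, indexed by the individuals, such that $Q_{ij}=0$ when $|t_i-t_j|>L$. If $L<\ell$ are integers, then $(1-L/\ell)\|Q\|$ is at most the largest norm of the restriction of $Q$ to an $\ell$-block.
\end{lemma}

\begin{proof}
There are $\ell$ partitions of the line into intervals $[a,a+\ell)$ with integer endpoints. Two births within distance $L$ are separated by at most $L$ of them. So the average of the $\ell$ block-diagonal parts of $Q$ dominates $(1-L/\ell)Q$ entrywise.
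\end{proof}

The next two lemmas are proved in Appendices~\ref{app:crowd} and~\ref{app:hub}. In both we assume $\beta\to b\in(0,\infty)$, so that $\lambda\to\infty$ and $\log u=(b+o(1))\lambda$.

\begin{lemma}[Crowds]\label{lem:crowd}
The value $\Psi(b)$ is finite. If $L\to\infty$ and $L=\lambda^{o(1)}$, then $\sigma_k(P^L)/\lambda\to\Psi(b)$ in probability for each fixed $k$.
\end{lemma}

Now let $L,L'$ be integers with $L\to\infty$, $L=(L')^{o(1)}$ and $L'=\lambda^{o(1)}$. Call an individual \emph{short} if $\tau\le L$, and a \emph{hub} if $\tau>L'$. Let $H$ be the dilation of the restriction of $P$ to the short individuals. Fix $z>z'>\Psi(b)$. By Lemma~\ref{lem:crowd}, whp $\|H\|\le\lambda z'$, and then
\begin{equation}\label{eq:G}
G=(\lambda z-H)^{-1}=\sum_{m\ge0}(\lambda z)^{-m-1}H^m
\end{equation}
is positive definite, with $\|G\|\le C/\lambda$. For a hub $i$, let $V_i$ be the two-column matrix of its edges to and from the short individuals $j$:
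\[
V_i=\begin{pmatrix}0&(A_{ji})_j\\(A_{ij})_j&0\end{pmatrix}.
\]

\begin{lemma}[Hubs]\label{lem:hub}
In this setting,
\[
\max_{i\ \mathrm{hub}}\ \frac1{\tau_i}\Big\|V_i^\top GV_i-z\,\big|I_i\cap[0,u]\big|\,\Gamma_z(s_i)\Big\|\to0\quad\text{in probability}.
\]
\end{lemma}

\subsection{The limit theorem}

Let $\kappa=\sup_\alpha\|K\|_\alpha$, where $\alpha$ ranges over the probability measures on $\mathcal S$. Then $\sigma_1(\D)\le\kappa\le1$. Since $\|K\|_\alpha$ is a continuous function of the second moments of $\alpha$, finitely supported measures suffice.

\begin{theorem}[Leading singular values beyond the threshold]\label{thm:beyond}
Fix $\mu$ with $\D\neq0$, fix $k\ge1$, and let $\Lambda\to\infty$.
\begin{enumerate}
\item[(a)] If $\beta\to b\in(0,\infty)$, then
\[
\frac{\sigma_k(A)}\lambda\xrightarrow{p}\max\{\Psi(b),\Phi(b)\}>z_0 .
\]
\item[(b)] If $\beta\to\infty$ and $\lambda$ is bounded away from zero, then
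\[
\frac{\log\beta}{\log\Lambda}\,\sigma_k(A)\xrightarrow{p}\kappa .
\]
\end{enumerate}
\end{theorem}

Entropy constraints of this type, and the scale in (b), are familiar from clique and chromatic numbers of random geometric graphs~\cite{penrose,mm}. A competition between cliques and hubs also occurs in upper-tail large deviations for Erd\H{o}s--R\'enyi eigenvalues~\cite{bg}. Here it decides the typical value. The main point in (a) is that nothing is gained by combining a crowd with hubs, or by combining many hubs of different sizes.

\begin{proof}[Proof of (a)]
The strict inequality follows from Proposition~\ref{prop:compare}. By Lemma~\ref{lem:trunc}, whp $n_1$, $S_1$ and all lifetimes are $O(\lambda)$. At most $n_1+S_1$ individuals are then alive at any time, so
\begin{equation}\label{eq:degree}
\text{an individual with $\tau_i\ge1$ overlaps at most $C\lambda\tau_i$ others.}
\end{equation}
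Put $L_j=\lceil\exp((\log\log\lambda)^{j+1})\rceil$. For each fixed $j\ge1$, Lemmas~\ref{lem:crowd} and~\ref{lem:hub} apply with $(L,L')=(L_j,L_{j+1})$, and $\|A^{L_j}-P^{L_j}\|=o(\lambda)$ whp. Also $L_1/\log\lambda\to\infty$.

\textbf{Step 1: A budget for long lives.}
Fix $z>\max\{\Psi(b),\Phi(b)\}$ and choose $b'>b$ with $b'\gamma(z)<1$. Let $\ell=\lceil\lambda^2\rceil$, and let $Z$ be the sum of the lifetimes exceeding $L_1$ in a given $\ell$-block. For fixed $\theta\in(b/b',1)$,
\[
\log\E e^{\theta Z}\le\lambda\ell\,e^{-(1-\theta)L_1}/(1-\theta)\to0 .
\]
Only $e^{(b+o(1))\lambda}$ blocks meet the window. So whp $Z\le b'\lambda$ in every block.

\textbf{Step 2: Opening a gap between scales.}
Fix an integer $J$ and consider one block. For some $j\le J$, depending on the block, its lifetimes in $(L_j,L_{j+1}]$ sum to at most $b'\lambda/J$. By~\eqref{eq:degree}, deleting these individuals removes at most $C\lambda^2/J$ edges. This changes the norm of the block by at most $C\lambda/\sqrt J$.

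Each remaining individual is short or a hub for the pair $(L_j,L_{j+1})$. The block has at most $b'\lambda/L_1=o(\lambda)$ hubs, so deleting the edges between hubs changes its norm by $o(\lambda)$. The same is true of replacing $A$ by $P$ between short individuals. After reordering, the dilation of the resulting matrix is a principal submatrix of
\begin{equation}\label{eq:bordered}
\mathcal M=\begin{pmatrix}H&V\\V^\top&0\end{pmatrix},
\end{equation}
where $V$ consists of the matrices $V_i$ of the hubs in the block, placed side by side.

\textbf{Step 3: The upper bound.}
Apply Lemma~\ref{lem:hub} for each of the $J$ values of $j$. Whp, uniformly over the blocks,
\[
\|V^\top GV\|=\Big\|\sum_iG^{1/2}V_iV_i^\top G^{1/2}\Big\|\le\sum_i\|V_i^\top GV_i\|\le\big(z\gamma(z)+o(1)\big)\,b'\lambda<\lambda z .
\]
Both $\lambda z-H$ and its Schur complement $\lambda z-V^\top GV$ in $\lambda z-\mathcal M$ are therefore positive definite. So all eigenvalues of $\mathcal M$ are below $\lambda z$. Since the lifetimes are $o(\ell)$, Lemma~\ref{lem:local} gives $\|A\|\le\lambda(z+C/\sqrt J+o(1))$ whp. Now let $J\to\infty$ and $z\downarrow\max\{\Psi(b),\Phi(b)\}$.

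\textbf{Step 4: The lower bound.}
We have $\sigma_k(A)\ge\sigma_k(A^{L_1})=\lambda(\Psi(b)+o_p(1))$. It remains to treat the case $\Phi(b)>\Psi(b)$. Fix $z$ strictly between them, so that $b\gamma(z)>1$. By continuity in $s$, there are $b'<b$, $\eps>0$ and a set $U\subset\mathcal S$ with $\mu(U)>0$ on which $b'\|\Gamma_z(s)\|>1+2\eps$.

Consider the intervals $[(4j-3)u/(4k),(4j-2)u/(4k)]$ for $j\le k$. In each, the mean number of births with $s\in U$ and $\tau>b'\lambda$ is $\Lambda\mu(U)e^{-b'\lambda}/(4k)\to\infty$. Whp we can pick one such individual from each interval. Their lives lie inside $[0,u]$, at mutual distances of order $u$. Form~\eqref{eq:bordered} from these $k$ hubs, with $(L,L')=(L_1,L_2)$.

By Lemma~\ref{lem:hub}, each $V_i^\top GV_i$ has an eigenvalue above $(1+\eps)\lambda z$. For $i\ne i'$ we have $V_i^\top H^mV_{i'}=0$ for $m\le\lambda$, because each step of $H$ changes the birth time by at most $L_1$. By~\eqref{eq:G} and~\eqref{eq:degree}, $\|V_i^\top GV_{i'}\|\le C\lambda(z'/z)^\lambda=o(\lambda)$. Thus $\lambda z-V^\top GV$ has at least $k$ negative eigenvalues, and $\mathcal M$ has at least $k$ eigenvalues above $\lambda z$. The matrix $\mathcal M$ is within $o(\lambda)$ of the dilation of a principal submatrix of $A$. Hence $\sigma_k(A)\ge\lambda(z-o(1))$ whp, and we let $z\uparrow\Phi(b)$.
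\end{proof}

\begin{proof}[Proof of (b)]
Put $M=\log\Lambda/\log\beta$ and $L=\lceil\log^2\beta\rceil$, and fix $\eps\in(0,1)$. The hypotheses give $\lambda/M=(\log\beta)/\beta$, $u=\Lambda^{1+o(1)}$ and $\sqrt{\log\Lambda}=o(M)$.

\textbf{Step 1: The upper bound.}
A given interval of length $2L^2$ contains at least $(1+\eps)M$ births with probability at most
\[
(2e\lambda L^2/M)^{(1+\eps)M}=\Lambda^{-1-\eps+o(1)},
\]
and likewise for deaths. Whp the lifetimes are at most $5\log\Lambda$, so a union bound shows that whp every $L^2$-block has at most $(1+\eps)M$ individuals and $n_L\le4M$. Lemma~\ref{lem:trunc} gives $S_L\le CM\log\beta$, and therefore $\|A-P^L\|=o(M)$.

For any $n$ individuals, the matrix $(K(s_i,s_j))$ has norm $n\|K\|_\alpha\le n\kappa$, where $\alpha$ is their empirical distribution of positions. This matrix dominates the restriction of $P^L$ entrywise. By Lemma~\ref{lem:local}, $\|P^L\|\le(1+\eps+o(1))\kappa M$.

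\textbf{Step 2: The lower bound.}
Choose a finitely supported $\alpha$ with $\|K\|_\alpha\ge\kappa-\eps$. Let $\alpha_a$ be the masses of its atoms, and let $U_a$ be disjoint balls of radius at most $\eps$ around them. Each $U_a$ has positive $\mu$-measure. The individuals with $t\in[4j,4j+1]$ and $\tau\in[1,2]$ all overlap, and they overlap none of those for another integer $j$. If $[4j,4j+1]\subset[0,u]$, the probability that each $U_a$ contains exactly $\lfloor(1-\eps)\alpha_aM\rfloor$ of them is at least
\[
e^{-\lambda}(c\lambda/M)^{(1-\eps)M}=\Lambda^{-1+\eps+o(1)} .
\]
There are $\Lambda^{1+o(1)}$ independent trials, so whp at least $k$ succeed. They give a block-diagonal principal submatrix of $P^L$ with $k$ blocks, each of norm at least $(1-\eps)(\kappa-3\eps)M-o(M)$. Let $\eps\to0$.
\end{proof}

\textbf{Both mechanisms occur.} By Proposition~\ref{prop:compare}, crowds win when $b$ is small enough and when $b$ is large enough. Now let $\mu$ be a point mass with $g\cdot r=p$. Then $\Psi=p\Psi_1$, where $\Psi_1$ is the finite crowd value for $p=1$. On the other hand,~\eqref{eq:Gamma} gives $\gamma(z)\ge p/z^2$, so $\Phi(b)\ge\sqrt{pb}$. Hubs therefore win at $b=1$ whenever $p<\Psi_1(1)^{-2}$. For such $p$, as lifetimes shorten, the limit is given first by the crowd value, then by the hub value, and eventually by the crowd value again.

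\textbf{Comparison with independent edges.} In Erd\H{o}s--R\'enyi graphs, the outliers caused by large degrees disappear once the mean degree exceeds a fixed multiple of $\log N$~\cite{adk,ty}. For IDPGs no fixed multiple is enough, since $\Psi(b)>z_0$ for every $b>0$.

\section{Inference of the desire spectrum}\label{sec:inference}

In Theorem~\ref{thm:beyond}(b), the leading singular values retain only the support of $\mu$. The desire spectrum can nevertheless be read from the rest of the graph. We use the method of moments with cycle counts, as in~\cite{bcl,ko}. For $m\ge2$ let
\[
Z_m=\sum A_{i_1j_1}A_{i_2j_1}A_{i_2j_2}\cdots A_{i_mj_m}A_{i_1j_m},\qquad p_m=\sum_{j\le d}\sigma_j(\D)^{2m},
\]
where the first sum runs over tuples of $2m$ distinct individuals.

\begin{lemma}[Cycle counts]\label{lem:cycles}
For all $\Lambda$ and $u$, the variable $Z_m/(\Lambda^{2m}\tr O_u^{2m})$ has mean $p_m$ and variance at most $C_m\Lambda^{-1}(1+\lambda^{1-2m})$. If $\lambda\ge1$, then $\E|\tr(AA^\top)^m-Z_m|\le C_m\Lambda\lambda^{2m-2}$.
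\end{lemma}

\begin{proof}
The mean follows from Mecke's formula~(A1), since the $2m$ edges are distinct and positions are independent of lives.

A connected graph on $v$ vertices has on average at most $C_v\Lambda\lambda^{v-1}$ labelled copies in the graph of overlaps. To see this, fix the lifetimes and integrate the births along a spanning tree. Each tree edge contributes at most $\lambda(1+\tau+\tau')$, and lifetimes have finite moments. Closed walks with a repeated vertex have $v\le2m-1$, which proves the last claim.

In $\E Z_m^2$, pairs of disjoint tuples contribute exactly $(\E Z_m)^2$. The other pairs form connected graphs with $2m\le v\le4m-1$. Hence $\Var Z_m\le C_m\Lambda(\lambda^{4m-2}+\lambda^{2m-1})$. Finally, $\Lambda^{2m}\tr O_u^{2m}\ge e^{-4m}\Lambda\lambda^{2m-1}$, as one sees by restricting to lifetimes above $2$ and to births within distance $1$ of the first.
\end{proof}

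\begin{theorem}[Band spectrum]\label{thm:band}
If $u\to\infty$ and $\lambda\to\infty$, at any rates, then for every $y>0$,
\[
\frac1u\#\{k:\sigma_k(A)>\lambda y\}\xrightarrow{p}\frac1\pi\sum_{j=1}^d\sum_\pm\sqrt{\Big(\big(\sigma_j(\D)/y\pm1\big)^2-2\Big)_+}\ .
\]
\end{theorem}

\begin{proof}
Put $y_k=\sigma_k(A)/\lambda$. By Lemma~\ref{lem:cycles} and~\eqref{eq:Otrace}, for every $m\ge2$,
\[
\frac1u\sum_ky_k^{2m}\xrightarrow{p}\frac1{2\pi}\sum_j\sum_\pm\int\big(\sigma_j(\D)\theta_\pm(\xi)\big)^{2m}d\xi .
\]
So all moments of the measure $u^{-1}\sum_ky_k^4\delta_{y_k^2}$ converge to those of a compactly supported measure without atoms. It therefore converges weakly in probability. Integrating $v\mapsto v^{-2}\one\{v>y^2\}$ shows that the limit in the theorem is $(2\pi)^{-1}\sum_j\sum_\pm|\{\xi:\sigma_j(\D)|\theta_\pm(\xi)|>y\}|$. The formula follows from $|\theta_\pm(\xi)|=1/(\sqrt{2+\xi^2}\mp1)$.
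\end{proof}

\textbf{Interpretation.} Short lifetimes spread each $\sigma_j(\D)$ into two bands, with upper edges $(\sqrt2\pm1)\sigma_j(\D)$. Crowds and hubs create only $o(u)$ outliers, so the bands survive beyond the threshold.

For estimation, suppose that $d$ and $u$ are known and that $A$ is observed, including its isolated nodes. No positions, births or lifetimes are observed. Put $\hat p_m=Z_m/(N^{2m}\tr O_u^{2m})$, with $0/0=0$. Let $\hat\sigma$ minimize $\max_{2\le m\le d+1}|\sum_jy_j^{2m}-\hat p_m|$ over $1\ge y_1\ge\dots\ge y_d\ge0$.

\begin{corollary}[Recovery at bounded degree]
If $\Lambda\to\infty$ and $\Lambda\lambda^{2d+1}\to\infty$, then $\hat\sigma_j\to\sigma_j(\D)$ in probability for all $j\le d$. If moreover $\lambda$ is bounded away from zero and $\sigma_1(\D)>\dots>\sigma_d(\D)>0$, then $\hat\sigma_j-\sigma_j(\D)=O_p(\Lambda^{-1/2})$.
\end{corollary}

\begin{proof}
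We have $N/\Lambda=1+O_p(\Lambda^{-1/2})$. By Lemma~\ref{lem:cycles}, $\hat p_m-p_m$ is $o_p(1)$ in the first case and $O_p(\Lambda^{-1/2})$ in the second.

The map $y\mapsto(\sum_jy_j^{2m})_{m=2}^{d+1}$ is injective on the ordered tuples, by a classical sign-change argument. If $y$ and $y'$ have the same image, then $f(v)=\#\{j:y_j^2>v\}-\#\{j:y_j'^2>v\}$ is supported in $[0,1]$ and is orthogonal to $v,\dots,v^d$. It is integer-valued with total variation at most $2d$, so it changes sign at most $d-1$ times. Choose a non-zero polynomial $q$ of degree at most $d-1$ with $qf\ge0$. Then $\int vq(v)f(v)\,dv=0$ forces $f=0$.

By compactness the inverse map is continuous, which gives consistency. At a tuple of distinct positive values, the Jacobian is a Vandermonde matrix up to invertible diagonal factors. The inverse is then locally Lipschitz, which gives the rate.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

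Spectral consistency extends from perennial graphs to exactly those lifetimes for which the mean degree grows faster than $\log\Lambda$. Theorems~\ref{thm:main} and~\ref{thm:beyond} together give the first-order behaviour of the leading singular values from dense graphs to graphs of bounded mean degree. Some questions remain open.

\begin{itemize}
\item \textbf{Rates and fluctuations.} The threshold in Theorem~\ref{thm:main} is exact, but we do not claim that the rate in part (a) is optimal. We have not determined the fluctuations for $u\to\infty$, nor the leading singular values for $\lambda\to0$.
\item \textbf{The shape of a crowd.} Is the supremum defining $\Psi(b)$ attained? How many times can $\Psi-\Phi$ change sign?
\item \textbf{Other lifetime laws.} Exponential tails put crowds and hubs on the same scale. For heavier tails we expect hubs alone to set the threshold.
\end{itemize}

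\appendix

\section{Tools and remaining proofs}

\subsection{Key tools from probability}

\textbf{(A1) Poisson identities}~\cite{lp}. For a Poisson process $(x_i)$ of intensity $\nu$ and $f\ge0$, the expected sum of $f$ over $n$-tuples of distinct points is $\int f\,d\nu^{\otimes n}$ (Mecke's formula). Also $\log\E\exp\sum_if(x_i)=\int(e^f-1)\,d\nu$.

\medskip\noindent\textbf{(A2) Matrix Bernstein inequality}~\cite{hkz}. Let $X_l$ be independent centred symmetric matrices with $\|X_l\|\le p$, $\|\sum\E X_l^2\|\le v$ and $\tr\sum\E X_l^2\le Dv$. For $y>0$,
\[
\Prob\Big(\big\|\textstyle\sum X_l\big\|>\sqrt{2vy}+py/3\Big)\le2Dy/(e^y-y-1).
\]
We use the following consequence. Let $\nu$ have mass at most $\Lambda$, with $\Lambda\ge3$. Let $Y(x)$ be positive semi-definite operators on a separable Hilbert space, with $\tr Y(x)\le p$ and $\|\int Y\,d\nu\|\le q$. Then with probability at least $1-\Lambda^{-20}$,
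\begin{equation}\label{eq:bernstein}
\Big\|\sum_iY(x_i)-\int Y\,d\nu\Big\|\le C\big(\sqrt{pq\log\Lambda}+p\log\Lambda\big).
\end{equation}
Indeed, the Poisson process is the total variation limit of superpositions of $n$ independent processes, each with at most one point and with intensity $\nu/n$. Apply the inequality to these, with $v=p\max(p,q)$, $D=\Lambda$ and $y=C\log\Lambda$. The bound does not involve the dimension, so it extends to Hilbert spaces by projection.

\medskip\noindent\textbf{(A3) Matrices with independent entries}~\cite{bvh}. Let $X$ be an $N\times N$ matrix with independent centred entries bounded by $1$. If the variances in each row and each column sum to at most $v$, then $\Prob(\|X\|>C(\sqrt v+y))\le2Ne^{-y^2}$.

\medskip\noindent\textbf{(A4) Convex concentration}~\cite{talagrand}. If $f\ge0$ is a convex $1$-Lipschitz function of independent $[0,1]$-valued variables, then $\Prob(|f-(\E f^2)^{1/2}|>y)\le Ce^{-cy^2}$.

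\medskip\noindent\textbf{(A5) Poisson concentration}~\cite{wu}. Let $U$ be an integrable function of a Poisson process whose intensity has mass at most $q$. If adding a point always changes $U$ by at most $p$, then
\[
\Prob(|U-\E U|>y)\le2\exp\Big(-\frac y{2p}\log\Big(1+\frac y{pq}\Big)\Big).
\]

\subsection{Proof of the sampling inequality}\label{app:sampling}

We prove Proposition~\ref{prop:sampling}. Let $\delta=C_1\sqrt{\Delta\log\Lambda}$, where $C_1\ge1$ is a large absolute constant. Take a singular value decomposition $T=\sum_j\sigma_j\,\phi_j\otimes\psi_j$. Define the singular functions at every point by $\sigma_j\phi_j(x)=\langle w(x,\cdot),\psi_j\rangle$ and $\sigma_j\psi_j(x)=\langle w(\cdot,x),\phi_j\rangle$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_j\sigma_j^2\phi_j(x)^2\le\Delta,\qquad\sum_j\sigma_j^2\psi_j(x)^2\le\Delta .
\end{equation}
Let $r$ be the number of $\sigma_j$ exceeding $\delta$. Put $w_1(x,y)=\sum_{j\le r}\sigma_j\phi_j(x)\psi_j(y)$ and $w_2=w-w_1$. By~\eqref{eq:bessel}, $|w_1|\le\Delta/\delta\le\delta$, and so $w_2^2\le4\Delta/\log\Lambda$. The rows and columns of $w_2$ are orthogonal projections of those of $w$, so their squared norms are at most $\Delta$. Also $\|w_2\|_\nu\le\delta$.

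Let $P_1=(w_1(x_i,x_j))$, including its diagonal, and let $P_2=(w_2(x_i,x_j)\one\{i\ne j\})$. Then $\|P-P_1-P_2\|\le\delta$.

\medskip\noindent\textbf{Step 1: The small singular values.}
We show that $\|P_2\|\le C\delta$, by the decoupling method used for random submatrices~\cite{rv,tropp}. Split the points by fair coin flips into two independent Poisson processes $\mathcal X$ and $\mathcal Y$. Let $R$ be the matrix with columns $R_y=(w_2(x,y))_{x\in\mathcal X}$ for $y\in\mathcal Y$. We apply~\eqref{eq:bernstein} three times.
\begin{itemize}
\item Take $Y(x)=w_2(x,\cdot)\otimes w_2(x,\cdot)$, $p=\Delta$ and $q=\delta^2$. This gives $\|\sum_{x\in\mathcal X}Y(x)\|\le C\delta^2$. The Gram matrix $\int R_yR_y^\top\nu(dy)$ has the same norm.
\item For fixed $y$, take the scalar $Y(x)=w_2(x,y)^2$, $p=4\Delta/\log\Lambda$ and $q=\Delta$. This gives $\|R_y\|^2\le C\Delta$. With probability at least $1-\Lambda^{-19}$, that bound holds for all $y\in\mathcal Y$.
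\item Given $\mathcal X$, take $Y(y)=R_yR_y^\top\one\{\|R_y\|^2\le C\Delta\}$, $p=C\Delta$ and $q=C\delta^2$.
\end{itemize}
Together these give $\Prob(\|R\|>C\delta)\le3\Lambda^{-19}$. The Frobenius norm gives $\E\|R\|^2\le\Lambda\Delta\le\Lambda\delta^2$. By Cauchy--Schwarz, $\E(\|R\|-C\delta)_+\le2\Lambda^{-9}\delta$. If $R$ is padded with zeros, then $P_2$ is the average of $4R$ over the coin flips. By the inequalities of Jensen and Markov, $\Prob(\|P_2\|>(4C+1)\delta)\le8\Lambda^{-9}$.

\medskip\noindent\textbf{Step 2: Counting by inertia.}
If $r=0$ we are done. Otherwise let $\Theta=\diag(\sigma_1,\dots,\sigma_r,-\sigma_1,\dots,-\sigma_r)$, $\phi=(\phi_j)_{j\le r}$ and $\psi=(\psi_j)_{j\le r}$. Define vectors in $\R^{2r}$ by
\[
\zeta(x)=2^{-1/2}(\phi(x),\phi(x)),\qquad\zeta'(x)=2^{-1/2}(\psi(x),-\psi(x)).
\]
The dilation of $P_1$ is $Z\Theta Z^\top$, where the rows of $Z$ are the $\zeta(x_i)$ followed by the $\zeta'(x_i)$. We have $Z^\top Z=\sum_iY(x_i)$ with $Y=\zeta\zeta^\top+\zeta'\zeta'^\top$. Moreover $\int Y\,d\nu=I$, and $\tr(\Theta^2Y(x))\le2\Delta$ by~\eqref{eq:bessel}.

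Let $\mathcal N_B(z)$ be the number of singular values of $B$ exceeding $z$. For $z>0$, count the negative eigenvalues of $\left(\begin{smallmatrix}zI&Z\\Z^\top&\Theta^{-1}\end{smallmatrix}\right)$ through each of its two Schur complements. This gives
\begin{equation}\label{eq:inertia}
r+\mathcal N_{P_1}(z)=\#\{\text{positive eigenvalues of }Z^\top Z-z\Theta^{-1}\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Weighted concentration.}
For $z\ge\delta$, let $Q=(|\Theta-z|+\delta)|\Theta|^{-1}$. Each diagonal entry $\theta$ of $\Theta$ has $|\theta|>\delta$, and either $|\theta|\ge z/2$ or $|\theta-z|\ge z/2$. Hence $Q^{-1}\preceq2\Theta^2/(z\delta)$. From $|\theta|\le|\theta-z|+z$ we also get $\|Q^{-1}\|\le z/\delta$.

Apply~\eqref{eq:bernstein} to $Q^{-1/2}YQ^{-1/2}$, with $p=4\Delta/(z\delta)$ and $q=z/\delta$. Both $p$ and $pq$ are at most $4/(C_1^2\log\Lambda)$. So for $C_1$ large, with probability at least $1-\Lambda^{-20}$,
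\[
I-z\Theta^{-1}-Q/2\ \preceq\ Z^\top Z-z\Theta^{-1}\ \preceq\ I-z\Theta^{-1}+Q/2 .
\]
The outer matrices are diagonal. In both, the $r$ entries with $\theta<0$ are positive. An entry with $\theta>0$ is positive on the left exactly when $\theta>z+\delta$, and on the right exactly when $\theta>z-\delta$. By~\eqref{eq:inertia},
\[
\mathcal N_T(z+\delta)\le\mathcal N_{P_1}(z)\le\mathcal N_T(z-\delta).
\]
Take a union bound over the positive multiples $z$ of $\delta$ up to $\|T\|+2\delta$. There are at most $\sqrt\Lambda+2$ of them, because $\|T\|^2\le\Lambda\Delta$. It follows that $|\sigma_k(P_1)-\sigma_k(T)|\le2\delta$ for all $k$. Step 1 and Weyl's inequality complete the proof. \qed

\subsection{Proof of the crowd lemma}\label{app:crowd}

We prove Lemma~\ref{lem:crowd}. For $0<\theta<1$, the function $\theta f+1-\theta$ dominates $\theta f$, and by convexity its entropy is at most $\theta\Ent(f)$. Therefore
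\begin{equation}\label{eq:scaling}
\Psi(\theta b)\ge\theta\Psi(b)\qquad\text{for all }b>0 .
\end{equation}

\noindent\textbf{Step 1: Crowds occur.}
Let $z<\Psi(b)$. By~\eqref{eq:scaling}, there is an $f$ with $\Ent(f)<b$ and $\|w\|_{f\pi}>z$. By monotone convergence, the norm still exceeds $z$ after restriction to $X_R=\{|t|\le R,\ \tau\le R\}$ for some $R$. The measure $f\pi$ is finite on $X_R$, because $f\le C(1+\varphi(f))$.

Let $E$ be the event that the matrix $P$ of a configuration in $X_R$ has norm above $\lambda z$. Let $\Prob_0$ and $\Prob_f$ be the Poisson laws on $X_R$ with intensities $\lambda\pi$ and $\lambda f\pi$. Proposition~\ref{prop:sampling}, with both of its parameters of order $\lambda$, gives $\Prob_f(E)\to1$. The relative entropy of $\Prob_f$ with respect to $\Prob_0$ is $\lambda\int_{X_R}\varphi(f)\,d\pi$. The standard change-of-measure inequality gives
\[
\Prob_f(E)\log\frac1{\Prob_0(E)}\le\lambda\Ent(f)+\log2 ,
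\]
so $\Prob_0(E)\ge e^{-(\Ent(f)+o(1))\lambda}$. The window contains $e^{(b+o(1))\lambda}$ translates of $X_R$ by multiples of $4R$. They carry independent configurations, with no overlaps between them. Whp $E$ occurs in at least $k$ of them, and then $\sigma_k(P^L)>\lambda z$.

By Lemma~\ref{lem:trunc}, whp $\|P^L\|\le\|P\|\le2n_1+4\sqrt{S_1n_1}\le C\lambda$. Hence $\Psi(b)$ is finite.

\medskip\noindent\textbf{Step 2: No block has too much entropy.}
Put $\ell=L^2$ and $h=\ell^{-2}$, and fix $\eps>0$. For an integer $a$, partition $\mathcal S\times([a,a+\ell)\cap[0,u])\times[0,L]$ into $n=L^{O(1)}=o(\lambda)$ cells, each a product of three sets of diameter at most $h$. Cells of measure zero are almost surely empty and can be ignored. If a cell $Q$ contains $N_Q$ individuals, put $\hat f=N_Q/(\lambda\pi(Q))$ on $Q$. Put $\hat f=1$ outside the cells.

Then $\lambda\Ent(\hat f)$ is the sum of the independent variables $\xi_Q=\lambda\pi(Q)\varphi(N_Q/(\lambda\pi(Q)))$. Chernoff's bounds for the two Poisson tails give $\Prob(\xi_Q>y)\le2e^{-y}$. Hence $\E e^{\theta\xi_Q}\le2/(1-\theta)$ for $0<\theta<1$, and
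\[
\Prob\big(\Ent(\hat f)>b+\eps\big)\le\big(2/(1-\theta)\big)^ne^{-\theta(b+\eps)\lambda}.
\]
Take $\theta$ close to $1$. A union bound shows that whp $\Ent(\hat f)\le b+\eps$ in every block.

\medskip\noindent\textbf{Step 3: From histograms to matrices.}
Let $\underline w$ be the infimum of $w$ on each product of two cells. Over the individuals in the cells of one block, the matrix $(\underline w(x_i,x_j))$ has norm $\lambda\|\underline w\|_{\hat f\pi}$, where $\underline w$ is zero outside the cells. Since $0\le\underline w\le w$, this is at most $\lambda\Psi(b+\eps)$.

We have $w(x,y)\le\underline w(x,y)+2h$ unless the birth of one of $x,y$ is within $3h$ of the death of the other. A block has $O(\lambda\ell)$ individuals, so the term $2h$ contributes $o(\lambda)$ to the norm. A given interval of length $7h$ contains $\eps\lambda$ or more births with probability at most $(7eh/\eps)^{\eps\lambda}$, and likewise for deaths. Since $h\to0$, this is smaller than any fixed power of $1/\Lambda$. Take a union bound over the intervals in the window, enlarged by $L+1$, that start at multiples of $h$. Whp each row and column contains at most $2\eps\lambda$ exceptional pairs.

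Lemma~\ref{lem:local} now gives $\|P^L\|\le\lambda(\Psi(b+\eps)+2\eps+o(1))$ whp. By~\eqref{eq:scaling}, $\Psi(b+\eps)\le(1+\eps/b)\Psi(b)$. Let $\eps\to0$. \qed

\subsection{Proof of the hub lemma}\label{app:hub}

We prove Lemma~\ref{lem:hub}. The hubs are independent of the short individuals, and we condition on the hubs. We may assume that there are at most $2\Lambda$ of them, all with lifetime $O(\lambda)$. Fix a hub $i$ and write $\tau=\tau_i$, $s=s_i$ and $I=I_i\cap[0,u]$. Every fixed power of $L$ is $o(\tau)$, because $\tau>L'$. All error terms below are uniform over hubs. Let $\bar V$ be $V_i$ with $P$ in place of $A$.

\medskip\noindent\textbf{Step 1: Expected walks.}
Fix $m\ge0$, and let $U$ be an entry of $\lambda^{-m-1}\bar V^\top H^m\bar V$. It is $\lambda^{-m-1}$ times a sum over sequences $j_0,\dots,j_m$ of short individuals, with weights in $[0,1]$. A weight vanishes unless consecutive lives overlap and both $j_0$ and $j_m$ overlap the hub. In particular, consecutive births are within distance $L$. Sequences with a repeated individual contribute $O(\tau L^m/\lambda)=o(\tau)$ to $\E U$.

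For the other sequences, Mecke's formula gives the product of an integral over positions and an integral over lives. The first is the corresponding entry of $F_s^*\mathcal D^mF_s$. In the second, suppose that $j_0$ is born in $I$, at distance more than $mL$ from its endpoints. Then all the births lie in $I$, and integrating them in turn gives $\prod_{a=1}^m(\tau_{j_{a-1}}+\tau_{j_a})$. The integral of this product over lifetimes at most $L$ is $c_m+o(1)$. The remaining birth times of $j_0$ contribute $O(L^{m+1})=o(\tau)$. Therefore
\begin{equation}\label{eq:walks}
\lambda^{-m-1}\bar V^\top H^m\bar V=|I|\,c_m\,F_s^*\mathcal D^mF_s+o(\tau)
\end{equation}
holds in expectation.

\medskip\noindent\textbf{Step 2: Concentration along the life of a hub.}
Define $U'$ in the same way as $U$, but keep only the first $\lceil C_2\lambda\rceil$ short individuals born in each interval $[a,a+1)$, $a\in\mathbb Z$. For $C_2$ large, Lemma~\ref{lem:trunc} shows that nobody is discarded anywhere, except with probability $O(\Lambda^{-2})$. Since $0\le U'\le U$ and $\E U^2=\lambda^{O(1)}$, Cauchy--Schwarz gives $\E U-\E U'=o(1)$.

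The variable $U'$ depends only on a region that contains at most $2\lambda\tau$ individuals on average. Adding a point inserts at most one kept individual and removes at most one. It therefore changes $U'$ by at most $CL^m/\lambda$. By~(A5),
\[
\Prob(|U'-\E U'|>\tau/L)\le2\exp\big(-c\lambda\tau/L^{2m+2}\big).
\]
This is smaller than any fixed power of $1/\Lambda$. So whp~\eqref{eq:walks} holds for all hubs simultaneously. The same argument with $m=0$, and with $K(1-K)$ in place of $K^2$, gives
\begin{equation}\label{eq:variances}
\frac1\lambda\sum_{j\ \mathrm{short}}\diag\big(P_{ij}(1-P_{ij}),\,P_{ji}(1-P_{ji})\big)=|I|\,\Upsilon_s+o(\tau).
\end{equation}

\medskip\noindent\textbf{Step 3: Summing the series.}
Whp $\|H\|\le\lambda z'$ and $\|\bar V\|^2\le C\lambda\tau$. The terms with $m>m_0$ in~\eqref{eq:G} then contribute at most $C\tau(z'/z)^{m_0}$ to $\bar V^\top G\bar V$. The series~\eqref{eq:Gamma} converges geometrically, uniformly in $s$, because $z>\Psi(b)>z_0$. Letting first $\Lambda\to\infty$ and then $m_0\to\infty$, we obtain
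\begin{equation}\label{eq:mean}
\bar V^\top G\bar V=|I|\sum_{m\ge0}c_mz^{-m-1}F_s^*\mathcal D^mF_s+o(\tau).
\end{equation}
Each row of $H$ has Euclidean norm $O(\sqrt{\lambda L})$, so the diagonal entries of $HG$ are $O(\sqrt{L/\lambda})$. From $\lambda zG=\mathrm{Id}+HG$ we get $G_{aa}=(1+o(1))/(\lambda z)$, uniformly in $a$.

\medskip\noindent\textbf{Step 4: The edges of the hub.}
Condition on all the individuals. For $v\in\{e_1,e_2,e_1+e_2\}$, the vector $V_iv$ has independent Bernoulli coordinates. Let $f=\|G^{1/2}V_iv\|$. By~\eqref{eq:variances}, \eqref{eq:mean} and~\eqref{eq:Gamma},
\[
\E f^2=v^\top\bar V^\top G\bar Vv+\sum_aG_{aa}\Var\big((V_iv)_a\big)=z\,|I|\,v^\top\Gamma_z(s)v+o(\tau).
\]
In particular $\E f^2=O(\tau)$. The function $f$ is convex and $C\lambda^{-1/2}$-Lipschitz in the edge variables. By~(A4), $|f-(\E f^2)^{1/2}|\le\tau^{1/4}$ except with probability $Ce^{-c\lambda\sqrt\tau}$, which again allows a union bound over the hubs. On this event $f^2=\E f^2+O(\tau^{3/4})$. The three choices of $v$ determine the symmetric matrix $V_i^\top GV_i$, and the lemma follows. \qed

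\end{document}
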